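\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\alg}{\textsc{Cascade}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\indeg}{\operatorname{indeg}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polylogarithmic Buffer Overhead for\\ Local Information Gathering in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider information gathering in an arbitrary static directed network with $m$ unit-capacity links: an adversary injects packets, all destined for one sink, and the algorithm chooses their routes. The known local algorithms for such networks are of the downhill (backpressure) type, and their buffer bounds carry a factor at least linear in the path length. Logarithmic bounds are known for trees with uniform capacities.

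We show that a polylogarithmic factor suffices in every network, at the price of an $\varepsilon$ fraction of either capacity or throughput. Our algorithm is deterministic, knows the topology, and learns about injections through control messages that travel one hop per round. Message size and computation are not restricted. Given buffer sizes $b(v)$, let $K=\Theta(\log((m+\sum_v b(v))/\varepsilon))$. If some clairvoyant schedule carries the traffic with buffers $b$ while leaving an $\varepsilon$ fraction of each link unused, then our algorithm loses no packet with buffers $O((b(v)+\deg v)K^3/\varepsilon)$. For arbitrary traffic, a variant with buffers $O((b(v)+\deg v)K^2/\varepsilon)$ delivers a $1-\varepsilon$ fraction of what any schedule with buffers $b$ delivers, up to an additive constant. For small $\varepsilon$ and $m\ge\varepsilon^{-2}$, the factor $1/\varepsilon$ is necessary in both results, and a further factor $\log(2\varepsilon^2m)$ is necessary in the first. Without spare capacity, lossless local forwarding needs buffers $\Omega(m^{1/3})$ times larger than centralized forwarding, even on a tree with one high-capacity link.
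\end{abstract}

\section{Introduction}

In information gathering, packets appear at the nodes of a network and must be moved over links of limited capacity to a common sink. A scheduler that sees the whole network, and perhaps the future, may need very little buffer space to do so. A node that hears about distant events only after a delay has to guess, and buffers must absorb its mistakes. We ask how much buffer space these mistakes cost.

Miller and Patt-Shamir~\cite{MP} studied this question for traffic of rate $\rho$ and burstiness $\sigma$. They showed that on trees with uniform capacities, a centralized algorithm needs buffers of size only $\sigma+2\rho$. They also showed that the local \emph{downhill} rule, which forwards a packet when the next buffer is less full, needs $\Omega(n)$ on an $n$-node line. They asked what happens beyond trees, whether some local algorithm has buffers that depend only on $\rho$ and $\sigma$, and what is gained by coordination within a limited range. The last two questions have since been answered for trees with uniform capacities. At full rate, local algorithms need $\Theta(\log n+\sigma)$ space~\cite{DLNO,PR17}, and range $r$ divides the logarithmic term by $r$~\cite{PR19}.

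Beyond trees, the algorithm must be allowed to choose the routes. With prescribed routes, even offline schedules need $\Omega(n)$ space on some single-sink acyclic networks~\cite{PR17}. With free routes, the known guarantees for arbitrary directed networks come from versions of the downhill rule. They include buffers polynomial in the network size for rate-limited traffic~\cite{AKOR}, and buffers $O(n)$ times the total occupancy of an optimal schedule~\cite{ABBS}. For arbitrary traffic, a $1-\varepsilon$ fraction of the optimal throughput is attained with buffers larger by a factor of order $L/\varepsilon$, where $L$ is the average path length~\cite{ABS}. The line example of~\cite{MP} explains these factors: the downhill rule needs a slope along the whole path.

We present two sets of results. The main one is an algorithm, \alg, that replaces the linear factor by a polylogarithmic one in every static directed network. Fix buffer sizes $b(v)$, let $m$ be the number of unit-capacity links, and let $K=\Theta(\log((m+\sum_vb(v))/\varepsilon))$.
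\begin{itemize}
\item If some offline schedule carries all the traffic with buffers $b$ and link utilization at most $1-\varepsilon$, then \alg{} carries it with buffers $O((b(v)+\deg v)K^3/\varepsilon)$ (Theorem~\ref{thm:lossless}). Nothing else is assumed about the traffic.
\item For $(1-\varepsilon,\sigma)$-bounded traffic and coordination range $r$, space $O(1+(\sigma+\log^3(m/\varepsilon)/r)/\varepsilon)$ per link suffices (Corollary~\ref{cor:rate}). Thus, below full rate, a polylogarithmic range makes the space per link independent of the network size.
\item For arbitrary traffic, buffers $O((b(v)+\deg v)K^2/\varepsilon)$ suffice to deliver a $1-\varepsilon$ fraction of the optimum for buffers $b$, up to an additive constant (Theorem~\ref{thm:lossy}). No spare capacity is needed.
\end{itemize}
Here ``local'' means that information travels one hop per round, in either direction of a link. Our nodes know the topology and the parameters, keep state, and exchange control messages. This is more than the downhill rule needs, and more than the local algorithms of~\cite{MP} may use, since those see only current buffer contents.

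The second set of results consists of lower bounds, which hold for both kinds of local algorithm. For $\varepsilon\le1/128$ and $m\ge\varepsilon^{-2}$, lossless routing at rate $1-\varepsilon$ needs buffers $\Omega(\log(2\varepsilon^2m)/\varepsilon)$, and throughput $1-\varepsilon$ needs buffers $\Omega(1/\varepsilon)$ (Theorem~\ref{thm:lower}). The dependence of our upper bounds on $\varepsilon$ is therefore optimal up to logarithmic factors. We also show that the logarithmic bound for trees at full rate depends on uniform capacities: one wide link raises it to $\Omega(m^{1/3})$ (Theorem~\ref{thm:tree}). In all these examples a centralized algorithm needs constant space per link.

\alg{} maintains virtual schedules at all scales. The schedule at scale $2^k$ is computed inside clusters of diameter $2^k$. It follows the better informed schedule at scale $2^{k+1}$, which it learns late. The difficulty in a directed network is that a packet sent the wrong way cannot be called back. A single flow may also cross many clusters, so we cannot afford an error at every crossing. Our key step (Lemmas~\ref{lem:surcharge}--\ref{lem:track2}) shows that the cost of following a late plan can be charged entirely to the packets \emph{injected} in a cluster. Traffic that only passes through costs nothing.

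\subsection{More related work}

The $(\rho,\sigma)$ constraint is due to Cruz~\cite{Cruz}, and adversarial queuing theory to Borodin et al.~\cite{BKRSW}. The version in which the adversary keeps its routes hidden is from~\cite{AKOR}. Downhill algorithms, and their analysis by quadratic and exponential potentials, appear in~\cite{TE,AL}. Unlike \alg, they also tolerate changing topologies. Lines with several destinations are treated in~\cite{MPR}. Rosenbaum~\cite{Ros} obtains logarithmic bounds on trees when every node has its own burst allowance.

We borrow several tools. The clusters come from the random tree embeddings of~\cite{Bartal,FRT}. The monotonicity in Lemma~\ref{lem:surcharge} is an instance of the lattice arguments of Topkis~\cite{Topkis}; see~\cite{GP} for network flows. Our lower bounds repeatedly pair two almost equally loaded parts of the network and force them apart. This idea is used for the carpool problem~\cite{AANRSW} and for the variable-processor cup game~\cite{KW}, and our tree example is modeled on the latter.

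\paragraph{Organization of the paper.} Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents and analyzes \alg. Section~\ref{sec:lower} proves the lower bounds.

\section{Model}\label{sec:model}

\paragraph{The system.}
The network is a fixed directed multigraph $G=(V,E)$ with $n\ge2$ nodes and $m$ links. Each link carries one packet per round, so larger capacities are represented by parallel links. The \emph{sink} $s$ has no outgoing links and is reachable from every node. We write $\deg v$ for the number of links entering or leaving $v$, and $\dist$ for hop distance when directions are ignored. Vectors indexed by nodes omit $s$, and $|x|$ is the sum of the entries of a vector $x\ge0$. For $f\in\mathbb R^E$, let $\partial f(v)$ be the flow out of $v$ minus the flow into $v$.

\paragraph{Executions.}
The network starts empty. In round $t=1,2,\ldots$, the adversary first injects $a_t(v)$ packets at each node $v\ne s$. Each node may then send one of its packets over each outgoing link. Packets arrive at the end of the round, and those reaching $s$ are \emph{delivered}. The \emph{load} of a node is the number of packets it holds. An algorithm may discard packets, and it is \emph{lossless} if it never does. Packets discarded immediately upon injection do not count toward the load.

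\paragraph{Input.}
We use two descriptions of traffic. The first is the usual rate bound.

\begin{definition}
An injection pattern is \emph{$(\rho,\sigma)$-bounded} if its packets can be assigned paths to $s$ so that, for every interval $I$ of rounds, each link lies on the paths of at most $\rho|I|+\sigma$ packets injected during $I$.
\end{definition}

These paths are neither revealed to the algorithm nor binding on it. The second description compares the algorithm with a clairvoyant schedule.

\begin{definition}
Let $b$ be a vector of nonnegative integers. A \emph{$(\rho,b)$-schedule} consists of real vectors $f_t\in[0,\rho]^E$, $0\le z_t\le a_t$ and $0\le x_t\le b$ such that $x_0=0$ and
\[
x_t=x_{t-1}+z_t-\partial f_t\qquad(t\ge1).
\]
A pattern is \emph{$(\rho,b)$-feasible} if it has such a schedule with $z_t=a_t$ for all $t$. For a finite pattern, $\OPT_b$ is the maximum of $\sum_t|z_t|$ over all $(1,b)$-schedules.
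\end{definition}

Such a schedule may split packets and move them over many links in one round. In particular, no actual execution with buffer sizes $b$ delivers more than $\OPT_b$ packets. Note that every $(1,b)$-schedule has $z_t(v)\le b(v)+\deg v$.

\paragraph{Algorithms.}
Algorithms are deterministic and may depend on $G$ and on the parameters.

\begin{definition}
Fix an integer $r\ge1$. Node $u$ \emph{knows} a quantity in round $t$ if it is determined by the values $a_{t'}(v)$ with $t'\le t$ and $\dist(u,v)\le r(t-t'+1)$. An algorithm has \emph{range $r$} if every node knows its own actions in the round in which it takes them.
\end{definition}

Range $1$ is realized by flooding the injection counts, one hop per round. A rule that looks only at the buffers of a node and its neighbors, as in~\cite{MP}, has range $2$. A \emph{centralized} algorithm may use all injections up to the current round.

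\section{The \alg{} Algorithm}\label{sec:alg}

The algorithm has a \emph{lossless mode} and a \emph{lossy mode}. Both take parameters $b$, $r$ and $0<\varepsilon\le1/2$. Put $M=m+2|b|$, let $K$ be the least positive integer with
\begin{equation}\label{eq:K}
2^K\ge(4K+2)M/\varepsilon,
\end{equation}
and put $\delta=\varepsilon/(2K)$. Then $K=\Theta(\log(M/\varepsilon))$. Let $\lambda=2^{-K}$ in lossless mode and $\lambda=0$ in lossy mode.

\subsection{Algorithm}

We first define virtual flows on a random partition of space and time. Real packets follow the \emph{expectation} of these flows, so the algorithm itself uses no randomness.

\paragraph{Clusters and blocks.}
By~\cite{FRT}, there is a random ultrametric $\mu$ on $V$ with $\mu\ge\dist$ and $\Ex\,\mu(u,v)=O(\log n)\dist(u,v)$ for all $u,v$. For $0\le k<K$, the \emph{level-$k$ clusters} are the classes of $V\setminus\{s\}$ under the equivalence relation $\mu(u,v)\le r2^k$. The only level-$K$ cluster is $V\setminus\{s\}$. The partitions are nested, and two nodes of a level-$k$ cluster are at distance at most $r2^k$.

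A link is \emph{cut} at level $k$ if it joins two different level-$k$ clusters. Links into $s$ are never cut. Let $c_k(e)=2^k$ if $e$ is cut at level $k$, and $c_k(e)=0$ otherwise. For $e=(u,v)$ we have $\sum_kc_k(e)\le2\mu(u,v)/r$, and hence
\begin{equation}\label{eq:frt}
\Ex\sum_{k=0}^Kc_k(e)=O\Bigl(\frac{\log n}{r}\Bigr).
\end{equation}

Choose $\xi$ uniformly from $\{0,\ldots,2^K-1\}$. The $j$th \emph{level-$k$ block} consists of the rounds $t$ with $(j-1)2^k<t+\xi\le j2^k$. All demands below are zero in rounds $t\le0$, and all flows are zero in blocks $j\le0$.

\paragraph{Cells.}
The time-expanded network has the vertex $s$ and a vertex $(v,t)$ for each $v\ne s$ and each integer $t$. A link $(u,v)$ gives arcs of capacity $1$ from $(u,t)$ to $(v,t)$, where $(s,t)$ means $s$. If $b(v)>0$, there are also \emph{storage arcs} of capacity $2b(v)$ from $(v,t)$ to $(v,t+1)$.

A cluster and a block of the same level $k$ define a \emph{cell}. Its \emph{inner vertices} are the pairs $(v,t)$ with $v$ in the cluster and $t$ in the block. The cell contains all arcs incident with inner vertices. Every endpoint that is neither inner nor $s$ is replaced by a \emph{port}, as follows.
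\begin{itemize}
\item The arcs of a cut link $e$ all end at one port $e^+$ if $e$ leaves the cluster. They all start at one port $e^-$ if $e$ enters it.
\item The storage arc of $v$ that leaves the block ends at a port $v^+$. The one that enters the block starts at a port $v^-$.
\end{itemize}
The \emph{size} $c_p$ of a port $p$ is the total capacity of its arcs, namely $2^k$ or $2b(v)$. A cell has at most $M$ ports. The ports and $s$ are its \emph{terminals}. All cells of one cluster are copies of the same network, and we identify their ports.

A \emph{demand} is a vector $A\ge0$ on the inner vertices. A flow $h$ \emph{routes} $A$ if it is nonnegative, respects the capacities, and has net outflow $A_x$ at each inner vertex $x$. Flow may enter and leave freely at terminals. The \emph{deposit} $d(h)_p$ is the net inflow at terminal $p$. The arcs of a port all point the same way, so any two flows in a cell satisfy
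\begin{equation}\label{eq:port}
|d(h)_p-d(h')_p|\le c_p\quad\text{for every port }p.
\end{equation}

\paragraph{Demands and the top level.}
In lossless mode we add a small background demand. For $t\ge1$ let
\[
\hat a_t(v)=a_t(v)+(2K+1)\lambda\,(\indeg v+2b(v)).
\]
The demand of a level-$k$ cell is $(1+\delta)^k\hat a$, restricted to the cell. Each level-$K$ cell chooses any flow that routes its demand.

In lossy mode, a node immediately discards the packets injected in a round beyond the first $b(v)+\deg v$. This does not change $\OPT_b$, and $a$ now denotes the remaining injections. The demand of every cell is $a$, restricted to the cell. Each level-$K$ cell routes as much of its demand as possible, subject to having zero deposit at all ports.

\paragraph{Following the plan.}
Consider a cluster of level $k<K$, and let $A_j$ be the demand of its $j$th cell. That cell lies within a level-$(k+1)$ cell. Restricting the flow of the larger cell gives a flow $f_j$ in the smaller one, which we call the \emph{plan}. The plan becomes available two blocks late.

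The cluster keeps a counter $q_j(p)$ for each port, starting from $q_0=0$. In block $j\ge1$ it chooses a flow $h_j$ and sets
\begin{equation}\label{eq:update}
y_j(p)=q_{j-1}(p)+d(h_j)_p-d(f_{j-2})_p,\qquad q_j(p)=\bigl(y_j(p)-\lambda c_p\bigr)^+,
\end{equation}
where $x^+=\max\{x,0\}$. The flow is chosen as follows.
\begin{itemize}
\item \emph{Lossless mode.} Among the flows that route $A_j$, choose $h_j$ to minimize $\Phi(y_j)$, where
\[
\Phi(y)=\sum_pe^{\alpha y(p)/c_p},\qquad\alpha=\tfrac14\ln(1+\delta).
\]
\item \emph{Lossy mode.} Choose a demand $Z_j\le A_j$ and a flow $h_j$ that routes it, to minimize $\Psi(y_j)-|Z_j|$, where
\[
\Psi(y)=\frac\delta4\sum_p\frac{(y(p)^+)^2}{c_p}.
\]
\end{itemize}
All ties, including those at level $K$, are broken by a fixed rule.

\paragraph{Moving packets.}
Let $g_t(e)$ be the expected flow on the round-$t$ arc of $e$, in the level-$0$ cell that contains its tail. In lossless mode let $z_t=a_t$. In lossy mode let $z_t(v)$ be the expected demand routed from $(v,t)$ at level $0$. Expectations are over $\mu$ and $\xi$.

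Injected packets wait at their node until they are \emph{released}. In round $t+1$, node $v$ releases
\[
\Bigl\lceil\sum_{i=1}^tz_i(v)\Bigr\rceil-\Bigl\lceil\sum_{i=1}^{t-1}z_i(v)\Bigr\rceil
\]
waiting packets. This number is at most $\lceil z_t(v)\rceil\le a_t(v)$. In lossy mode, the other packets injected at $v$ in round $t$ are then discarded. A link $e$ is \emph{open} in round $t+1$ if $\lceil\sum_{i=1}^tg_i(e)\rceil>\lceil\sum_{i=1}^{t-1}g_i(e)\rceil$. Each node sends one released packet over each open outgoing link, for as long as it has any. Released packets are never discarded.

\subsection{Analysis}

We begin by checking that the algorithm can be carried out. Throughout the analysis of lossless mode, we assume that the pattern is $(1-\varepsilon,b)$-feasible.

\begin{lemma}\label{lem:range}
\alg{} is well defined and has range $r$.
\end{lemma}
\begin{proof}
In lossy mode the zero flow is always available. In lossless mode, the background demand totals at most $(2K+1)\lambda M\le\varepsilon/2$ per round, by~\eqref{eq:K}. Route it along simple paths to $s$, and add it to a $(1-\varepsilon,b)$-schedule that carries $a$. This routes $\hat a$ in the time-expanded network, with link flows at most $1-\varepsilon/2$ and storage at most $b$. Since $(1+\delta)^K\le e^{\varepsilon/2}$, scaling by $(1+\delta)^k$ respects all capacities. Hence the demand of every cell can be routed.

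We claim that if a level-$k$ block ends in round $t$, then every node of a level-$k$ cluster knows the flow of the corresponding cell in round $t+2^k$. The demand is known by then, since the cluster has diameter at most $r2^k$. This settles $k=K$. For $k<K$ we use downward induction on $k$ and upward induction on the block number $j$. The level-$(k+1)$ block containing block $j-2$ ends by round $t-2^k$. So $f_{j-2}$ is known by round $t-2^k+2^{k+1}=t+2^k$, as is $q_{j-1}$. This proves the claim.

The claim holds for every $\mu$ and $\xi$. Taking $k=0$, each node $v$ knows $z_t(v)$, and $g_t$ on its outgoing links, in round $t+1$. Its stock of packets depends in addition only on earlier actions of itself and its neighbors.
\end{proof}

Next, fix a cell and a vector $w$ of real prices on its terminals. For a routable demand $A$, define
\[
\cost(w,A)=\min\{\ip w{d(h)}: h\text{ routes }A\},\qquad\Lambda(w,A)=\cost(w,A)-\cost(w,0).
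\]
We call $\Lambda(w,A)$ the \emph{surcharge} of $A$. The term $\cost(w,0)$ accounts for traffic passing through the cell. It depends on differences of prices, so a small relative change in $w$ can change it by a large factor. The surcharge is much better behaved.

\begin{lemma}\label{lem:surcharge}
Let $A$ be a routable demand.
\begin{enumerate}
\item[(a)] If $w\le w'$, then $\Lambda(w,A)\le\Lambda(w',A)$.
\item[(b)] For $\theta,\theta'\ge0$, we have $\Lambda(\theta w+\theta'\mathbf 1,A)=\theta\Lambda(w,A)+\theta'|A|$.
\item[(c)] If $(1+\delta)A$ is routable, then $\Lambda(w,(1+\delta)A)\ge(1+\delta)\Lambda(w,A)$.
\item[(d)] If $w\ge0$ and $w_s=0$, then $0\le\Lambda(w,A)\le\sum_pw_pc_p$, where the sum is over ports.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ extend $w$ to the inner vertices. Every flow $h$ that routes $A$ satisfies
\[
\ip w{d(h)}=\ip\varphi A-\sum_{(x,y)}h(x,y)(\varphi_x-\varphi_y),
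\]
where the sum is over arcs. Linear programming duality therefore gives
\[
\cost(w,A)=\max_{\varphi\text{ extends }w}\bigl(\ip\varphi A-T(\varphi)\bigr),\qquad T(\varphi)=\sum_{(x,y)}\mathrm{cap}(x,y)\,(\varphi_x-\varphi_y)^+.
\]
Each term of $T$ is a convex function of a difference. Hence $T(\varphi\vee\psi)+T(\varphi\wedge\psi)\le T(\varphi)+T(\psi)$, where $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

For (a), let $\varphi$ be optimal for $(w,A)$ and let $\psi$ be optimal for $(w',0)$. Then $\varphi\vee\psi$ extends $w'$ and $\varphi\wedge\psi$ extends $w$. Since $A\ge0$,
\begin{align*}
\cost(w',A)+\cost(w,0)&\ge\ip{\varphi\vee\psi}A-T(\varphi\vee\psi)-T(\varphi\wedge\psi)\\
&\ge\ip\varphi A-T(\varphi)-T(\psi)=\cost(w,A)+\cost(w',0).
\end{align*}
Part (b) holds because the deposits of a flow that routes $A$ sum to $|A|$. Part (c) holds because $\Lambda(w,\cdot)$ is convex and vanishes at $0$. In (d), the lower bound follows from (a) and $\Lambda(0,A)=0$, and the upper bound follows from~\eqref{eq:port}.
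\end{proof}

We now bound the counters. In both modes, the cost of through traffic cancels between the chosen flow and the late plan, and the surcharges telescope.

\begin{lemma}\label{lem:track1}
In lossless mode, every counter satisfies $q_j(p)\le Qc_p$, where $Q=\frac1\alpha\ln\frac{4M}{\alpha\lambda}=O(K^2/\varepsilon)$.
\end{lemma}
\begin{proof}
Fix a cluster. For $j\ge1$, let $Y_j=\Phi(y_j)$, let $w_j=\nabla\Phi(y_j)$ with price $0$ at $s$, and let $\Lambda_j=\Lambda(w_j,A_j)$. For $j\le0$ let all three be zero. By~\eqref{eq:port} and~\eqref{eq:update}, $y_{j-1}(p)\le y_j(p)+2c_p$ for $j\ge2$. Since $e^{4\alpha}=1+\delta$, we get
\begin{equation}\label{eq:slow}
w_{j-2}\le(1+\delta)w_j\qquad\text{and}\qquad Y_{j-1}\le(1+\delta)Y_j.
\end{equation}

The flow $h_j$ minimizes a differentiable convex function over a convex set, so it also minimizes the linearization of that function at $h_j$. That is, $\ip{w_j}{d(h_j)}=\cost(w_j,A_j)$. The plan $f_{j-2}$ routes $(1+\delta)A_{j-2}$. By the convexity of $\Phi$,
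\begin{align*}
Y_j-\Phi(q_{j-1})&\le\ip{w_j}{d(h_j)-d(f_{j-2})}\\
&\le\cost(w_j,A_j)-\cost(w_j,(1+\delta)A_{j-2})\\
&=\Lambda_j-\Lambda(w_j,(1+\delta)A_{j-2})\\
&\le\Lambda_j-\Lambda((1+\delta)w_j,A_{j-2})\\
&\le\Lambda_j-\Lambda_{j-2}.
\end{align*}
The fourth line uses parts (c) and (b) of Lemma~\ref{lem:surcharge}. The fifth uses part (a) and~\eqref{eq:slow}.

Put $U_j=Y_j-\Lambda_j-\Lambda_{j-1}$. By~\eqref{eq:update}, $\Phi(q_{j-1})\le e^{-\alpha\lambda}Y_{j-1}+M$. The surcharges are nonnegative, so
\[
U_j\le\Phi(q_{j-1})-\Lambda_{j-1}-\Lambda_{j-2}\le e^{-\alpha\lambda}U_{j-1}+M.
\]
As $U_0=0$, this gives $U_j\le M/(1-e^{-\alpha\lambda})\le2M/(\alpha\lambda)$. By Lemma~\ref{lem:surcharge}(d), $\Lambda_j\le\alpha Y_j$. Together with~\eqref{eq:slow} and $\alpha\le1/16$, this yields $\Lambda_j+\Lambda_{j-1}\le3\alpha Y_j\le Y_j/2$. Hence $Y_j\le2U_j\le4M/(\alpha\lambda)$, and so $y_j(p)\le Qc_p$ for each port. The estimate of $Q$ follows from $\alpha=\Theta(\varepsilon/K)$ and~\eqref{eq:K}.
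\end{proof}

\begin{lemma}\label{lem:track2}
In lossy mode, every counter satisfies $q_j(p)\le Qc_p$, where $Q=2/\delta=O(K/\varepsilon)$. Moreover, if the pattern is finite and $Z_j^*$ is the demand routed by the plan $f_j$, then $\sum_j|Z_j|\ge(1-\delta)\sum_j|Z^*_j|$.
\end{lemma}
\begin{proof}
Let $w_j=\nabla\Psi(y_j)$ with price $0$ at $s$, and let $w_j=0$ for $j\le0$. Then $w_j(p)=q_j(p)/(Qc_p)$, so the first claim says that $w_j\le\mathbf1$. Suppose that this first fails at step $j$, and let $P$ be the set of ports with $w_j(p)>1$.

Decompose $f_{j-2}$ into paths and cycles, and delete the paths that start at inner vertices. The remaining flow $h'$ routes $0$ and has $d(h')\le d(f_{j-2})$. The counter of each $p\in P$ increased at step $j$, so $d(h_j)_p>d(h')_p$. Now decompose $h_j-h'$ into paths and cycles of the residual network of $h'$. Some path ends in $P$. It starts either at an inner vertex where $Z_j$ is positive, or at a terminal where $d(h_j)<d(h')$. Such a terminal is outside $P$, so its price is at most $1$. Undo a small amount of this path in $h_j$, lowering $Z_j$ accordingly in the first case. The objective falls at a rate greater than $1$ at the end of the path and rises at a rate at most $1$ at its start. This contradicts the choice of $h_j$.

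For the second claim, note that $(h_j,Z_j)$ also minimizes the linearized objective $\ip{w_j}{d(h)}-|Z|$. Since $Z_j^*\le A_j$ is routable,
\[
\ip{w_j}{d(h_j)}\le|Z_j|-|Z_j^*|+\cost(w_j,Z_j^*).
\]
Also $\ip{w_j}{d(f_{j-2})}\ge\cost(w_j,Z_{j-2}^*)$ and $\Psi(q_j)=\Psi(y_j)$. By convexity,
\[
\Psi(q_j)-\Psi(q_{j-1})\le|Z_j|-|Z_j^*|+\Lambda(w_j,Z_j^*)-\Lambda(w_j,Z_{j-2}^*).
\]
By~\eqref{eq:port}, $w_{j-2}\le w_j+\delta\mathbf1$. Parts (a) and (b) of Lemma~\ref{lem:surcharge} then give
\[
\Lambda(w_j,Z_{j-2}^*)\ge\Lambda(w_{j-2},Z_{j-2}^*)-\delta|Z_{j-2}^*|.
\]
Sum over $j$ until two blocks after the last injection. The surcharges cancel. Since $\Psi\ge0$ and $\Psi(q_0)=0$, we obtain $0\le\sum_j|Z_j|-(1-\delta)\sum_j|Z_j^*|$.
\end{proof}

Let $Q$ be the bound for the mode in use. By~\eqref{eq:update}, every port and every interval $J$ of blocks satisfy
\begin{equation}\label{eq:interval}
\sum_{j\in J}d(h_j)_p\le\sum_{j\in J}d(f_{j-2})_p+(Q+\lambda|J|)\,c_p.
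\end{equation}
This error is large for a link that is cut at a high level, but by~\eqref{eq:frt} such cuts are rare. The next lemma adds up the errors of all levels.

\begin{lemma}\label{lem:imbalance}
For each node $v\ne s$ there is a number $\Gamma(v)=O\bigl(QK(b(v)+\deg(v)/r)\bigr)$ such that $\sum_{t\in I}\bigl(z_t(v)-\partial g_t(v)\bigr)\le\Gamma(v)$ for every interval $I$ of rounds.
\end{lemma}
\begin{proof}
Fix $\mu$ and $\xi$. For a link $e$ into $v$, let $\gamma^k_t(e)$ be the level-$k$ flow on the round-$t$ arc of $e$ in the cell of its tail, minus the flow on that arc in the cell of its head. Let $\gamma_t^k(v)$ be the flow on the storage arc leaving $(v,t)$ minus the flow on the storage arc entering $(v,t)$, both taken in the level-$k$ cell of $(v,t)$. Missing arcs carry zero flow.

To treat the two cases together, let $o$ stand for either $v$ or a link into $v$. Put $c_k(v)=\kappa(v)=2b(v)$, and put $\kappa(e)=1$ for links. We claim that for every interval $I$ of integers,
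\begin{equation}\label{eq:gap}
\sum_{t\in I}\gamma_t^k(o)\le(2(K-k)+1)\,\lambda\kappa(o)|I|+(2Q+2)\sum_{i=k}^Kc_i(o).
\end{equation}
If $c_k(o)=0$, the left side is zero. Otherwise we use two facts, which for storage arcs follow by telescoping.
\begin{itemize}
\item The sum of $\gamma^k_t(o)$ over any subinterval of a level-$k$ block is at most $c_k(o)$.
\item The sum of $\gamma^k_t(o)$ over a whole level-$k$ block is the total deposit of the level-$k$ flows at $o^+$ and $o^-$. For $k<K$, the sum of $\gamma^{k+1}_t(o)$ over that block is the total deposit of the plans at these two ports.
\end{itemize}
Split $I$ into at most two partial blocks and an interval $J$ of whole blocks. The partial blocks contribute at most $2c_k(o)$. If $k=K$, then $o=v$, and each whole block contributes at most $\lambda\kappa(o)2^K$ in either mode. This proves~\eqref{eq:gap} for $k=K$.

For $k<K$, apply~\eqref{eq:interval} at $o^+$ and at $o^-$. The whole blocks contribute at most
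\[
\sum_{t\in I'}\gamma_t^{k+1}(o)+2(Q+\lambda|J|)\,c_k(o),
\]
where $I'$ is their union moved two blocks earlier. Since $|I'|\le|I|$ and $|J|c_k(o)\le|I|\kappa(o)$, downward induction proves~\eqref{eq:gap}.

Let $G_t$ be the vector of level-$0$ link flows in round $t$, measured at the tails, so that $g_t=\Ex\,G_t$. By flow conservation, the demand routed from $(v,t)$ at level $0$ equals $\partial G_t(v)+\sum_o\gamma_t^0(o)$. Sum over $t\in I$ and apply~\eqref{eq:gap} with $k=0$. The terms proportional to $|I|$ add up to $(2K+1)\lambda(\indeg v+2b(v))|I|$. This is exactly the background demand in lossless mode, and it is zero in lossy mode. Taking expectations, we get
\[
\sum_{t\in I}\bigl(z_t(v)-\partial g_t(v)\bigr)\le(2Q+2)\Bigl(2(K+1)b(v)+\sum_{e\text{ into }v}\Ex\sum_kc_k(e)\Bigr).
\]
The lemma follows from~\eqref{eq:frt} and $\log n=O(K)$.
\end{proof}

It remains to pass from flows to packets. An open link may find its tail empty, which is why we needed a bound for all intervals.

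\begin{lemma}\label{lem:round}
Let $z_t\ge0$ and $g_t\in[0,1]^E$ satisfy $\sum_{t\in I}(z_t(v)-\partial g_t(v))\le\Gamma(v)$ for all intervals $I$, where $\Gamma(v)\ge0$. Under the rule for moving packets, $v$ never holds more than $\Gamma(v)+4\deg v$ released packets.
\end{lemma}
\begin{proof}
Fix a round, and consider the last round up to it in which an open link out of $v$ went unused. At the end of that round, $v$ held at most $\deg v$ released packets. If there is no such round, start from the empty network. Since then, $v$ has used every open outgoing link. Over any interval, the number of releases at $v$ differs from the corresponding sum of $z_t(v)$ by less than $1$. The same holds for the number of openings of a link $e$ and the sum of $g_t(e)$. So $v$ ends the fixed round with at most $\Gamma(v)+2\deg v+1$ released packets. Before forwarding, it held at most $\deg v$ more.
\end{proof}

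We can now prove the main result.

\begin{theorem}\label{thm:lossless}
For every network, every $b$ and $r$, and every $0<\varepsilon\le1/2$, \alg{} in lossless mode has range $r$. On every $(1-\varepsilon,b)$-feasible pattern it discards no packet, and the load of each node $v$ is always
\[
O\Bigl(\deg v+\Bigl(b(v)+\frac{\deg v}r\Bigr)\frac1\varepsilon\log^3\frac{m+|b|}\varepsilon\Bigr).
\]
\end{theorem}
\begin{proof}
The range is given by Lemma~\ref{lem:range}. Lemmas~\ref{lem:track1}, \ref{lem:imbalance} and~\ref{lem:round} bound the number of released packets. The waiting packets were injected in the last two rounds, so there are at most $2(b(v)+\deg v)$ of them.
\end{proof}

For rate-limited traffic, the burstiness does not get multiplied by the logarithms.

\begin{corollary}\label{cor:rate}
For every network, every $\sigma\ge0$ and $r$, and every $0<\varepsilon\le1/2$, there is an algorithm of range $r$ that is lossless on all $(1-\varepsilon,\sigma)$-bounded patterns and keeps the load of each node $v$ at
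\[
O\Bigl(\deg v\cdot\Bigl(1+\frac\sigma\varepsilon+\frac{\log^3(m/\varepsilon)}{\varepsilon r}\Bigr)\Bigr).
\]
\end{corollary}
\begin{proof}
Let $W=1+\lfloor2\sigma/\varepsilon\rfloor$ and $\bar a_t=\frac1W\sum_{i=0}^{W-1}a_{t-i}$. Averaging the adversary's paths routes $\bar a_t$ with link flows at most $1-\varepsilon+\sigma/W\le1-\varepsilon/2$. Thus $\bar a$ is $(1-\varepsilon/2,0)$-feasible. Run lossless mode on $\bar a$ with parameters $\varepsilon/2$ and $b=0$. The lemmas above do not use integrality of the demands.

The sum $\sum_{i\le t}\bar a_i(v)$ lies between the integers $\sum_{i\le t-W+1}a_i(v)$ and $\sum_{i\le t}a_i(v)$. So the packets to be released are always present, and at most $W+1$ rounds' worth of injections are waiting. These number at most $(W+1+\sigma)\deg v$.
\end{proof}

Finally we turn to traffic that need not be feasible.

\begin{theorem}\label{thm:lossy}
For every network, every $b$ and $r$, and every $0<\varepsilon\le1/2$, \alg{} in lossy mode has range $r$ and keeps the load of each node $v$ at most
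\[
B(v)=O\Bigl(\deg v+\Bigl(b(v)+\frac{\deg v}r\Bigr)\frac1\varepsilon\log^2\frac{m+|b|}\varepsilon\Bigr).
\]
On every finite pattern it delivers at least $(1-\varepsilon)\OPT_b-\sum_vB(v)$ packets.
\end{theorem}
\begin{proof}
The range and the load are bounded as in Theorem~\ref{thm:lossless}, using Lemma~\ref{lem:track2} in place of Lemma~\ref{lem:track1}.

We show first that level $K$ routes at least $(1-\varepsilon/2)\OPT_b$ in expectation. Once injections stop, a $(1,b)$-schedule can empty the network in $|b|$ rounds. Among the optimal schedules that do so, take one that minimizes $\sum_t|x_t|$. We claim that it delivers at least one unit in every round $t$ with $x_t\ne0$.

Let $S$ be the set of nodes reachable from $\{v:x_t(v)>0\}$ in the residual network of the schedule's round-$t$ flow. If $s\in S$, we can deliver a little of the stored flow in round $t$ and delete its later path to $s$. This reduces $\sum_t|x_t|$, a contradiction. So $s\notin S$, and some link leaves $S$. All links leaving $S$ are full, all links entering $S$ are empty, and nodes outside $S$ store nothing after round $t$. Hence at least one unit reaches $s$, as claimed.

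It follows that $\sum_t|x_t|\le|b|\,\OPT_b$. View the schedule as a flow in the time-expanded network, and delete the flow paths that use a storage arc between two level-$K$ blocks. What remains is an admissible choice for every level-$K$ cell. A given round ends a level-$K$ block with probability $2^{-K}$. So the expected amount deleted is at most $2^{-K}|b|\,\OPT_b\le(\varepsilon/2)\OPT_b$.

Summing Lemma~\ref{lem:track2} over clusters shows that each level routes at least $1-\delta$ times as much as the level above it. Therefore
\[
\sum_t|z_t|\ge(1-\delta)^K(1-\varepsilon/2)\OPT_b\ge(1-\varepsilon)\OPT_b.
\]
At least this many packets are released, and at most $\sum_vB(v)$ of them remain in the network.
\end{proof}

\section{Lower Bounds for Local Algorithms}\label{sec:lower}

All patterns in this section are $(1,0)$-bounded, meaning that the packets of each round have link-disjoint paths to the sink. Such traffic is easy under central control, so the bounds below are due to locality alone.

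\begin{observation}\label{obs:central}
A centralized algorithm handles all $(1,0)$-bounded patterns without loss and with loads $O(\deg v)$.
\end{observation}

Indeed, it can compute $g_t\in[0,1]^E$ with $\partial g_t=a_t$, and then Lemma~\ref{lem:round} applies with $z_t=a_t$ and $\Gamma=0$.

\subsection{The dependence on $\varepsilon$}

\paragraph{The network.}
For integers $h\ge2$ and $L\ge1$, put
\[
H=hL,\qquad N=h(2^{L+1}-2),\qquad D=2^{L+1}H\ge N.
\]
The network $G_{h,L}$ has $N$ \emph{lanes}. Each lane is a directed path of $2D$ nodes whose last node, its \emph{exit}, has a link to the sink. For each pair $\{i,j\}$ of lanes there is a \emph{source} with two links, one to node $j$ of lane $i$ and one to node $i$ of lane $j$. The network is acyclic, and all nodes but the sink have degree at most $3$. It has at most $3DN\le6\cdot8^Lh^2$ links.

Every source is at distance more than $D$ from every exit. A source must therefore choose between its two lanes long before it can learn which exit is busy.

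\begin{lemma}\label{lem:lanes}
Suppose that an algorithm of range $r$ on $G_{h,L}$ always keeps all loads at most $B$, where $1\le B\le H/(40r)$. Then there is a $(1,0)$-bounded pattern on which it discards at least $\eta T-O(1)$ packets in the first $T$ rounds, for all $T$. Here $\eta>0$ and the additive constant are independent of $T$, and $\eta=1/16$ if $L=1$. The pattern injects at most one packet per node per round, and none in rounds divisible by $64h$.
\end{lemma}
\begin{proof}
\emph{The potential.}
For $1\le\ell\le H$, let $n_\ell=2^{L-\lfloor(\ell-1)/h\rfloor}$. These numbers are even and sum to $N$. A \emph{ranking} assigns rank $\ell$ to exactly $n_\ell$ lanes, for each $\ell$. A lane of rank $\ell$ has weight $\omega_\ell$, where
\[
\omega_1=0,\qquad\omega_{\ell+1}-\omega_\ell=\Delta_\ell=2/n_{\ell+1}.
\]
Since $n_{\ell+1}+\dots+n_H\le2hn_{\ell+1}$, the total weight $S$ of all lanes is at most $4h(H-1)$.

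Under a given ranking, the \emph{charge} of a packet in a lane is the weight of that lane. The charge of a packet at a source is the smaller weight of its two lanes. The potential $\Pi$ of a configuration is the maximum, over rankings, of the total charge. It starts at zero and is bounded.

\emph{A phase.}
The pattern consists of phases of $\tau=\lfloor D/r\rfloor$ rounds. Since $r\le H\le D$, we have $\tau\ge D/(2r)$. At the start of a phase, take a ranking that attains $\Pi$. For each $\ell<H$, form $n_{\ell+1}/2$ pairs, each consisting of a lane of rank $\ell+1$ and a lane of rank $\ell$. All pairs can be made disjoint, because $n_\ell/2+n_{\ell+1}/2\le n_\ell$. We fill the positions in the pairs by permuting each rank uniformly at random. Note that $\Delta_\ell$ times the number of pairs for $\ell$ equals $1$.

In each pair, a fair coin selects a \emph{winner}. The \emph{new ranking} gives the winner the higher of the pair's two ranks and the loser the lower one. Rounds divisible by $64h$ are \emph{idle}. In every other round of the phase, we inject one packet at the source of each pair and one at the exit of each lane that is not a loser. Sending the source packets through the losers gives link-disjoint paths.

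\emph{The change in potential.}
Let $\iota$ be the number of idle rounds in the phase and $R$ the number of packets discarded in it. We bound the expected total charge at the end of the phase under the new ranking. There are four contributions.

First, changing the ranking affects the packets present at the start. Let $X_i$ count those that are in lane $i$ or at a source joining $i$ to a lane at least two ranks higher. Then $0\le X_i\le(2D+N)B\le3DB$. Ranks change by at most one, so these packets are charged the weight of lane $i$ under both rankings. Every other packet is at a source whose two lanes differ in rank by at most one, and each lane has at most $3\cdot2^L$ such sources. Hence the total charge falls by at most the sum of
\[
\Delta_\ell\,(X_i-X_j+3\cdot2^LB)
\]
over the pairs whose ranks are exchanged, where $i$ had rank $\ell+1$ and $j$ had rank $\ell$. Let $\bar X_\ell$ be the average of $X_i$ over rank $\ell$. The expected fall is at most
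\[
\tfrac12\sum_{\ell<H}\bigl(\bar X_{\ell+1}-\bar X_\ell+3\cdot2^LB\bigr)\le\tfrac32DB+\tfrac32\,2^LB(H-1).
\]

Second, each round that is not idle injects charge exactly $S$, and each round delivers charge at most $S$. The net loss is at most $4h(H-1)\iota$.

Third, moving a packet from a source into a lane never lowers its charge. Moving it from the source of a pair into the winner raises the charge by $\Delta_\ell$. This source sends at least $\tau-\iota-B$ packets during the phase, less those it discards. Since $r\tau\le D$, its actions during the phase do not depend on the coins. So in expectation half of the packets it sends enter the winner. The expected gain over all pairs is at least $\frac12(H-1)(\tau-\iota-B)-\omega_H\Ex R$.

Fourth, the discarded packets remove charge at most $\omega_HR$.

We add these contributions and use $(H-1)(1+3\cdot2^L)\le2D$. If $\Pi'$ is the potential after the phase, then
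\[
\Ex\bigl[\Pi'+2\omega_HR\bigr]-\Pi\ \ge\ (H-1)\Bigl(\frac\tau2-8h\iota\Bigr)-\frac52DB\ \ge\ (H-1)\Bigl(\frac\tau4-8h\iota\Bigr).
\]
The last step uses $DB\le\tau H/20\le\tau(H-1)/10$.

In each phase, the adversary fixes an outcome that is at least as good as the expectation. The first $T$ rounds contain at most $T/(64h)$ idle rounds. Summing over phases, and using that $\Pi$ is bounded, we find that at least $\frac{H-1}{16\omega_H}T-O(1)$ packets are discarded. If $L=1$, then $\omega_H=H-1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/128$ and $m\ge\varepsilon^{-2}$. Each of the following holds on some acyclic network with at most $m$ links in which all nodes but the sink have degree at most $3$.
\begin{enumerate}
\item[(a)] Consider the patterns that are simultaneously $(1,0)$-bounded, $(1-\varepsilon,1)$-bounded and $(1-\varepsilon,\mathbf1)$-feasible. Every algorithm of range $r$ that is lossless on all of them needs buffers of size $\Omega\bigl(\log(2\varepsilon^2m)/(\varepsilon r)\bigr)$.
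\item[(b)] Every algorithm of range $r$ that delivers $(1-\varepsilon)\OPT_{\mathbf1}-O(1)$ packets on all finite patterns needs buffers of size $\Omega(1/(\varepsilon r))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=\lfloor1/(64\varepsilon)\rfloor\ge2$. In both parts we show that the maximum load is at least $H/(40r)$. An algorithm that delivers anything has maximum load at least $1$, so we may assume that $H\ge40r$.

For (a), take $L=\lfloor\log_8(m/(6h^2))\rfloor$. Then $L\ge1$ and $H=\Omega(\log(2\varepsilon^2m)/\varepsilon)$. Every pattern considered in Lemma~\ref{lem:lanes} is $(1-\varepsilon,1)$-bounded, because one round in every $64h\le1/\varepsilon$ is idle. To see that it is $(1-\varepsilon,\mathbf1)$-feasible, treat the packets of each round as one batch. Serve the batches in order, along their disjoint paths, at a speed of $1-1/(64h)$ batches per round. Less than one batch is left after each round, and each idle round clears it. By Lemma~\ref{lem:lanes}, loads of at most $H/(40r)$ force a loss on such a pattern.

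For (b), take $L=1$, so that $H=h$ and the network has at most $48h^2\le m$ links. Suppose that all loads are at most $H/(40r)$, and stop the pattern of Lemma~\ref{lem:lanes} after $T$ rounds. Then $\OPT_{\mathbf1}$ is the number of injected packets, which is at most $2hT$. The algorithm may lose only $2\varepsilon hT+O(1)\le T/32+O(1)$ of them. But it discards $T/16-O(1)$, a contradiction for large $T$.
\end{proof}

\subsection{Trees at full rate}

Theorem~\ref{thm:lossless} needs spare capacity, while the algorithms of~\cite{DLNO,PR17} for uniform trees do not. We show that spare capacity is needed as soon as one link of a tree is wider than the others. Here there is no choice of route, so the bound also holds when routes are prescribed.

For $N\ge2$, let $T_N$ consist of $N$ \emph{legs} and a \emph{hub}. Each leg is a directed path of $N^2$ nodes that starts at a leaf, and its last node has a link to the hub. The hub is joined to the sink by a link of capacity $N$, that is, by $N$ parallel links. Thus $m=N^3+N$.

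\begin{theorem}\label{thm:tree}
Suppose that an algorithm of range $r$ on $T_N$ is lossless on all $(1,0)$-bounded patterns and keeps the load of each node $v$ at most $B\deg v$. Then $B=\Omega(m^{1/3}/r)$.
\end{theorem}
\begin{proof}
Since $B\ge1$, we may assume that $r\le N$. Let $\tau=\lfloor(N^2-2)/r\rfloor\ge N^2/(4r)$. Given a configuration, number the legs so that their contents satisfy $X_1\ge\dots\ge X_N$, and let $\Pi=\sum_i3^{-i}X_i$. Assigning the weights $3^{-i}$ to the legs in another order cannot give a larger sum. As $\Pi$ takes finitely many values, some finite $(1,0)$-bounded pattern maximizes it at the end of a round. We extend this pattern.

Fix $1\le k<N$, and choose a winner uniformly from legs $k$ and $k+1$. In each of the next $\tau$ rounds, inject $N-k$ packets at the hub, one at the leaf of each leg $i<k$, and one at the leaf of the winner. The pattern remains $(1,0)$-bounded. Let $Y_i\le\tau$ be the number of packets that leg $i$ passes to the hub in these rounds. The last node of a leg is at distance at least $N^2-1>r\tau$ from every leaf, so $Y_i$ does not depend on the winner. The hub holds at most $2NB$ packets and sends at most $N$ per round. Hence $\sum_iY_i\le k\tau+2NB$.

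Put $\omega=3^{-k-1}$. Give weight $3\omega$ to the winner and $\omega$ to the loser, and keep the other weights. In expectation, this changes the weighted sum of the old contents by $-\omega(X_k-X_{k+1})$. The injections add $\tau\sum_{i<k}3^{-i}+3\omega\tau$. Every leg $i\ge k$ has expected weight at most $2\omega$, so the expected weight passed to the hub is at most
\[
\sum_{i<k}(3^{-i}-2\omega)\tau+2\omega\sum_iY_i\ \le\ \tau\sum_{i<k}3^{-i}+2\omega(\tau+2NB).
\]
By the maximality of $\Pi$, the total expected change is at most zero. Therefore
\[
X_k-X_{k+1}\ge\tau-4NB.
\]
This holds for every $k$, in the same configuration. Summing over $k$ and using $X_1\le2N^2B$ gives $6N^2B\ge(N-1)\tau$. Hence $B=\Omega(N/r)$.
\end{proof}

\section{Conclusion}

The linear buffer overhead of downhill routing is not inherent in local control. In any static directed network with one sink, a local algorithm with control messages comes within a factor $\mathrm{polylog}/\varepsilon$ of $b(v)+\deg v$ at every node, where $b$ gives the buffers of a clairvoyant schedule. It must give up an $\varepsilon$ fraction of either capacity or throughput to do so. Without this concession the overhead can be polynomial, even on trees.

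Several questions remain. For lossless routing the power of the logarithm lies between one and three, and for throughput between zero and two. We have not tried to limit computation or message size, and it would be useful to obtain similar bounds with a rule as simple as downhill. Finally, Lemma~\ref{lem:surcharge}(a) relies on all packets being interchangeable, so our proof does not extend to several destinations.

\end{document}
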